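# Relaxed Utility on Path Space: A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a utility function $U$ has asymptotic elasticity one, an optimal payoff may not exist. Under two additional assumptions, Biagini and Guasoni [BG08] recover existence among the measures on a Polish sample space. The singular part of a payoff is valued by an upper semicontinuous function $\varphi$, the singular utility.

How much of this survives on the space of price paths, with the uniform topology? We consider complete, nondegenerate diffusion markets with finite value, whose log-optimal portfolio has modulus of continuity $m$ in the prices and satisfies a regularity condition in time. The answer is decided by

$$\liminf_{x\to+\infty}\frac{\log(1/U'(x))}{\sqrt{\log x}\;m(1/\sqrt{\log x})}.$$

If this quantity is infinite, then $\varphi\equiv0$ in all such markets, in any dimension, and measures provide no new solution. For locally Lipschitz coefficients this is the case for *every* $U$. If it is finite, then *every* nonzero, nonnegative, bounded upper semicontinuous function on Wiener space is the singular utility of such a market with one risky asset. We also describe all the optimal measures in these markets for large endowments.

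## 1 Introduction

Let $P$ and $Q$ be equivalent probabilities with full support on a Polish space $\Omega$, and write $Z=dP/dQ$. In a complete market with pricing measure $Q$, an agent with endowment $x>0$ faces the problem

$$u(x)=\sup\{E_P[U(X)] : X\ge0,\ E_Q[X]\le x\}.\tag{1}$$

**Assumptions on the utility.** On $(0,+\infty)$, $U$ is strictly increasing, strictly concave and $C^1$, with $U'(0+)=+\infty$ and $U'(+\infty)=0$. We set $U(0)=U(0+)$ and

$$I=(U')^{-1},\qquad V(y)=\sup_{x>0}\{U(x)-xy\},\qquad v(y)=E_P[V(y/Z)].$$

**Assumption 0.** $v(y)<+\infty$ for some $y>0$. Equivalently, $u$ is finite.

Put $L=\inf\{y>0: v(y)<+\infty\}$ and $x_M=E_Q[I(L/Z)]$, where $I(0)=+\infty$. Kramkov and Schachermayer [KS99] proved that (1) has a solution for all $x$ if $AE(U)=\limsup_{x\to+\infty}xU'(x)/U(x)<1$. They also showed that otherwise $x_M$ may be finite, and then there is no solution for $x>x_M$. For suitable $U$ this happens even in the Black–Scholes model [KrS20, Proposition 1].

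Biagini and Guasoni [BG08] identify $X$ with the measure $X\,dQ$, and replace expected utility by its upper semicontinuous (u.s.c.) envelope $\overline{I_U}$ for weak convergence. Define the *singular utility*

$$\varphi(\omega)=\inf\{g(\omega): g\in\mathcal C_b(\Omega)_+,\ E_P[V(g/Z)]<+\infty\}.\tag{2}$$

It is u.s.c., and $0\le\varphi\le L$. Let $\mu=\mu_a+\mu_s$ be the Lebesgue decomposition, with respect to $Q$, of a finite nonnegative measure. Under Assumption 0 alone, [BG08, Lemma 2.7] states that

$$\overline{I_U}(\mu)=E_P\Big[W\Big(\cdot,\frac{d\mu_a}{dQ}\Big)\Big]+\int\varphi\,d\mu_s,\qquad W(\cdot,x)=\sup_{0\le z\le x}\Big\{U(z)+(x-z)\frac{\varphi}{Z}\Big\}.\tag{3}$$

We call *relaxed solution* a maximizer of $\overline{I_U}$ among the nonnegative, countably additive measures of mass at most $x$. By [BG08, Theorem 3.8], one exists for every $x$ under two more assumptions.

- Assumption A: $\varphi=0$ a.s.
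- Assumption B: if $g_k\downarrow\varphi$ are functions as in (2) and $h=\lim_k\|g_k\|_\infty>0$, then $\{g_k\ge h-\epsilon\}$ is compact for some $k$ and $\epsilon>0$.

The examples in [BG08] have countable sample spaces. Our aim is to find out how far the theory extends to the usual sample space of continuous-time finance.

**Diffusion markets.** Fix $T>0$, an open convex set $D\subseteq\mathbb R^d$ and $s_0\in D$. Let $\Omega$ be the space of continuous paths $[0,T]\to D$ starting at $s_0$, with the uniform topology, and let $S$ be the coordinate process. Under $Q$, $S$ is a local martingale with $d\langle S\rangle_t=a(t,S_t)dt$, where $a$ is continuous and positive definite on $[0,T]\times D$. Such a $Q$ is determined by $a$ and has full support [SV79]. The density is

$$Z=\exp\Big(\int_0^Tb(t,S_t)\cdot dS_t-\frac12\int_0^T(b\cdot ab)(t,S_t)\,dt\Big),\tag{4}$$

where $b:[0,T]\times D\to\mathbb R^d$ is continuous and $E_Q[Z]=1$. Thus $S$ has drift $ab$ under $P$, and $b$ is the log-optimal portfolio, in shares per unit of wealth.

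*Remark 1.1.* On this space Assumption B forces $L=0$. Indeed, if $h>0$ then $\{g_k\ge h-\epsilon\}$ has interior points, while compact sets of paths have none. Hence $L\le h=0$. So [BG08, Theorem 3.8] applies to a diffusion market only when (1) is already solvable for all $x$. The question is whether its conclusion can hold anyway.

**Regularity.** A *modulus* is a continuous, concave, nondecreasing function $m$ on $[0,+\infty)$ which vanishes exactly at $0$. Let $F_b(t,s)$ be the line integral of $b(t,\cdot)$ along the segment from $s_0$ to $s$. The market is *$m$-regular* if

$$|b(t,s)-b(t,s')|\le C\,m(|s-s'|)\tag{5}$$

and at least one of the following conditions holds:

$$\text{(T1)}\quad|b(t,s)-b(t',s)|\le C\,m(|t-t'|),\qquad\qquad\text{(T2)}\quad|F_b(t,s)-F_b(t',s)|\le C|t-t'|.$$

These bounds are only required on compact subsets of $[0,T]\times D$, with $C$ depending on the subset. Both (T1) and (T2) are automatic when $b$ does not depend on time.

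For $x>1$ set $\ell(x)=\log(1/U'(x))$ and $\rho_m(x)=\sqrt{\log x}\;m(1/\sqrt{\log x})$. The decisive condition is

$$\liminf_{x\to+\infty}\frac{\ell(x)}{\rho_m(x)}<+\infty.\tag{$R_m$}$$

Our main result, Theorem 4.2, is the following dichotomy for every pair $(U,m)$.

1. If $(R_m)$ fails, then $\varphi\equiv0$ in every $m$-regular market satisfying Assumption 0, and relaxation produces no new solution. For the Lipschitz modulus $\rho_m\equiv1$, so $(R_m)$ fails for every $U$.
2. If $(R_m)$ holds, then every bounded u.s.c. function $\psi\ge0$, $\psi\not\equiv0$, on one-dimensional Wiener space is the singular utility of an $m$-regular market with $x_M<+\infty$. In particular, Assumption A can fail at every path. A singular optimum already occurs with $b$ independent of time.

As a consequence, $AE(U)<1$ remains necessary for the existence of relaxed solutions, for all endowments, in all smooth diffusion markets with finite value (Example 5.2). These statements concern countably additive measures and the uniform topology. They do not exclude finitely additive optimizers, or optimizers on a compactification of $\Omega$.

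The closest earlier result that we know is [BG08, Lemma 2.14]: $\varphi$ vanishes wherever $Z$ is locally bounded. This covers the Black–Scholes model. It does not cover stochastic integrals such as the Lévy area, which is unbounded on every ball.

Several of our tools are classical. Separating gradient fields from fields with circulation is familiar from work on Onsager–Machlup functionals (see [HT16]). The tube estimate in Lemma 2.4 is the one used for support theorems [Bas98, SV79]. The correlation inequality in Lemma 3.1 comes from total positivity [KR80, KR81]. The idea of adding rarer and rarer events to make $v$ explode at a prescribed point goes back to [KS99, Section 5]. The difficulty here is to do this near prescribed paths and nowhere else, with a Markovian drift of prescribed regularity.

## 2 When the singular utility vanishes

### 2.1 Some preliminary Lemmata

For a Borel set $B$ and $y>0$, define

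$$v(B,y)=E_P[V(y/Z)1_B],\qquad c(B,y)=E_Q[I(y/Z)1_B].$$

Since $V(y/Z)\ge U(1)-y/Z$, the first quantity is never $-\infty$. To control both at once, let

$$H(r)=I(e^{-r})+e^r\big(V(e^{-r})-V(1)\big)^+,\qquad N(B,y)=E_Q[H(\log Z-\log y)1_B].$$

The function $H$ is positive, continuous and strictly increasing on $\mathbb R$, and $H(\ell(x))\ge x$. Moreover, $N(B,y)$ is finite if and only if both $v(B,y)$ and $c(B,y)$ are.

**Lemma 2.1.** *Let $0<y<y'$.*

1. *If $v(B,y)<+\infty$, then $N(B,y')<+\infty$.*
2. *Under Assumption 0, if $c(B,y)<+\infty$, then $N(B,y)<+\infty$.*
3. *Under Assumption 0,*
$$\varphi(\omega)=\inf\{y>0: N(B,y)<+\infty\text{ for some neighborhood }B\text{ of }\omega\}.$$

*Proof.* From $V'=-I$ we get

$$(y'-y)I(y'/Z)\le Z\big(V(y/Z)-V(y'/Z)\big)\le(y'-y)I(y/Z).\tag{6}$$

The first inequality gives item 1. The second, with $y'$ so large that $v(y')<+\infty$, gives item 2.

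By item 1, it suffices to prove item 3 with $v$ in place of $N$. If $g$ is as in (2) and $y>g(\omega)$, then $v(\{g<y\},y)<+\infty$. Conversely, let $B\ni\omega$ be open with $v(B,y)<+\infty$, and take $y'>y$ with $v(y')<+\infty$. There is a continuous $g:\Omega\to[y,y']$ equal to $y$ at $\omega$ and to $y'$ outside $B$. It is allowed in (2), so $\varphi(\omega)\le y$. □

Note that $\{I(y/Z)>x\}=\{\log Z>\log y+\ell(x)\}$. Hence, under Assumption 0, $\varphi(\omega)=0$ as soon as $\omega$ has a neighborhood $B$ such that, for each $y>0$,

$$Q\big(B\cap\{\log Z>\log y+\ell(x)\}\big)\le x^{-2}\quad\text{for all large }x.\tag{7}$$

The next three Lemmata estimate the tail of $\log Z$ in a diffusion market. We use the exponential inequality $Q(M_T>r)\le e^{-r^2/(2\sigma^2)}$, $r>0$, for a continuous local martingale with $M_0=0$ and $\langle M\rangle_T\le\sigma^2$. The constant $C$ may change from line to line.

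**Lemma 2.2.** *Suppose that the market is $m$-regular and that $b(t,\cdot)$ is a gradient for every $t$. Let $K\subset D$ be compact, with $s_0\in K$, and let $\Omega_K$ be the set of paths staying in $K$. There is $C$ such that, for all small $w>0$,*

$$Q\big(\Omega_K\cap\{\log Z>C\,m(w)/w\}\big)\le e^{-2/w^2}.$$

*Proof.* We have $b=\nabla F_b$. Extend $b$ and $F_b$ continuously to $t\in\mathbb R$, keeping them constant in time outside $[0,T]$. Let $F_w$ be a mollification of $F_b$ at scale $w$ in space. Under (T1), mollify at scale $w$ in time too. Under (T2), use a time scale so small that $b$ changes by at most $m(w)$ over it, near $K$.

For $w\le1$ we have $m(w)/w\ge m(1)$. Under (T1), $F_b$ has modulus $m$ in time on compact sets. So in both cases, on $[0,T]\times K$,

$$|F_w|\le C,\qquad|b-\nabla F_w|\le C\,m(w),\qquad|\partial_tF_w|+|\nabla^2F_w|\le C\,m(w)/w.\tag{8}$$

Let $M$ be $\int(b-\nabla F_w)\cdot dS$, stopped when $S$ leaves $K$. Then $\langle M\rangle_T\le C_1^2m(w)^2$ for some $C_1$. Itô's formula for $F_w(t,S_t)$ and (8) give $\log Z\le M_T+C\,m(w)/w$ on $\Omega_K$. Finally, $Q(M_T>2C_1m(w)/w)\le e^{-2/w^2}$. □

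**Lemma 2.3.** *In any diffusion market, for each $\omega\in\Omega$ and $R>0$ there is a neighborhood $B$ of $\omega$ such that $Q(B\cap\{\log Z>r\})\le e^{-Rr^2}$ for all large $r$.*

*Proof.* Let $\Lambda$ bound the eigenvalues of $a$ on a compact neighborhood of the graph of $\omega$. Given $\epsilon>0$, choose a $C^1$ function $h$ and a small $\delta>0$ such that $|b(t,s)-h(t)|\le\epsilon$ whenever $|s-\omega_t|\le\delta$.

On $B=\{\|S-\omega\|_\infty<\delta\}$, the integral $\int_0^T h\cdot dS$ is bounded, by integration by parts. Therefore $\log Z\le M_T+C$ on $B$, where $M$ is $\int(b-h)\cdot dS$ stopped when $|S-\omega|$ reaches $\delta$. Since $\langle M\rangle_T\le\epsilon^2\Lambda T$, it suffices to take $2\epsilon^2\Lambda T<1/R$. □

**Lemma 2.4.** *If $b(t,\cdot)$ is not a gradient for some $t$, there is $C$ such that $Q(\log Z>r)\ge e^{-Cr^2}$ for all large $r$.*

*Proof.* Some piecewise $C^1$ loop in $D$ through $s_0$ has positive circulation for $b(t,\cdot)$. By continuity, the circulation is at least $3\beta>0$ for all times in an interval $[t_1,t_2]$ with $t_1<t_2$. Let $\gamma^n\in\Omega$ run through the loop $n$ times during $[t_1,t_2]$, in equal times, and rest at $s_0$ otherwise. Then $|\dot\gamma^n|\le Cn$.

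By uniform continuity there is $\epsilon>0$ such that the closed $\epsilon$-neighborhood $K$ of the loop lies in $D$ and, for all large $n$,

$$\int_0^Tb(t,\omega_t)\cdot\dot\gamma^n_t\,dt\ge2\beta n\qquad\text{whenever }\|\omega-\gamma^n\|_\infty\le\epsilon.$$

Let $\tau$ be the first time at which $|S-\gamma^n|=\epsilon$, with $\tau=+\infty$ if there is none. Put $\zeta_t=a(t,S_t)^{-1}\dot\gamma^n_t1_{\{t\le\tau\}}$ and $dQ_n=\mathcal E(\int\zeta\cdot dS)_T\,dQ$. By Girsanov's Theorem, the stopped process $Y=(S-\gamma^n)^\tau$ is a $Q_n$-martingale.

Let the eigenvalues of $a$ on $[0,T]\times K$ lie in $[\lambda,\Lambda]$, with $\lambda>0$, and set $q=\epsilon^2-|Y|^2$. Before $\tau$, the $Q_n$-drift of $q^2$ is

$$4\,Y\cdot aY-2q\operatorname{tr}a\ \ge\ 4\lambda\epsilon^2-(4\lambda+2d\Lambda)q\ \ge\ -C_2q^2,$$

where $C_2$ does not depend on $n$. So $e^{C_2t}q_t^2$ is a submartingale. It starts at $\epsilon^4$ and vanishes from $\tau$ on, whence $Q_n(\tau>T)\ge p:=e^{-C_2T}$.

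On $\{\tau>T\}$,

$$\log Z\ge2\beta n+\int_0^Tb\cdot dY-C,\qquad\log\frac{dQ_n}{dQ}\le\int_0^T\zeta\cdot dY+Cn^2.$$

The two stochastic integrals have $L^2(Q_n)$ norms at most $C$ and $Cn$. By Chebyshev's inequality, for large $n$ there is an event of $Q_n$-probability at least $p/2$ on which $\log Z>\beta n$ and $dQ_n/dQ\le e^{Cn^2}$. Thus $Q(\log Z>\beta n)\ge\frac p2e^{-Cn^2}$. □

### 2.2 The vanishing of $\varphi$

**Proposition 2.5.** *Consider a diffusion market satisfying Assumption 0. Then $\varphi\equiv0$ in each of the following cases:*

1. *$b(t,\cdot)$ is not a gradient for some $t$;*
2. *the market is $m$-regular and $(R_m)$ fails.*

*Proof.* 1. By Lemma 2.1, $c(\Omega,y_1)<+\infty$ for some $y_1$. Markov's inequality and Lemma 2.4 give, for large $x$,

$$c(\Omega,y_1)/x\ \ge\ Q(\log Z>\log y_1+\ell(x))\ \ge\ e^{-C\ell(x)^2}.$$

Hence $\ell(x)^2\ge\epsilon\log x$ for some $\epsilon>0$ and all large $x$. For each $y$ we eventually have $\log y+\ell(x)\ge\ell(x)/2$. So Lemma 2.3 with $R=8/\epsilon$ yields (7).

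2. By item 1 we may assume that every $b(t,\cdot)$ is a gradient. Lemma 2.2 with $w=1/\sqrt{\log x}$ reads

$$Q\big(\Omega_K\cap\{\log Z>C\rho_m(x)\}\big)\le x^{-2}.$$

Both $\ell$ and $\ell/\rho_m$ tend to $+\infty$, so (7) holds with $B=\Omega_K$. Every path has a neighborhood of this form. □

## 3 Markets with a prescribed singular utility

In this Section $(R_m)$ holds, and $d=1$, $D=\mathbb R$, $s_0=0$, $a\equiv1$. So $Q$ is Wiener measure, and we write $E$ for $E_Q$. Every bounded continuous $b$ defines a market, whose function $N$ is denoted by $N_b$.

Fix a sequence $x_i\to+\infty$ along which $\ell/\rho_m$ is positive and bounded, and set

$$\lambda=\max\Big(1,\frac{\pi\sqrt T}2\Big),\qquad A=\frac{8\lambda}T\sup_i\frac{\ell(x_i)}{\rho_m(x_i)}.$$

Since $\ell(x_i)\to+\infty$ and $m(w)/w$ is monotone, we have $m(w)/w\to+\infty$ as $w\downarrow0$.

The drift will be a sum of small terms, each pulling the price towards one smooth path $\gamma$. Such a term increases $\log Z$ on the paths which spend much time very close to $\gamma$. There are three steps:

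1. we estimate the tail of this occupation time, near $\gamma$ and away from it;
2. we tune the drift so that $N$ becomes large near $\gamma$, but only for $y$ below a chosen level;
3. we repeat this for countably many paths and pass to the limit.

### 3.1 Step 1: an occupation functional

Let $\kappa(s)=(1+s^2)^{-3/4}$ and $k_w(s)=\kappa(s/w)/w$ for $0<w\le1$. The function $k_w$ is even and decreasing in $|s|$, with $\int k_w=\int\kappa<+\infty$. Also,

$$k_w\ge\frac1{2w}\ \text{ on }[-w,w],\qquad k_w(s)\le|s|^{-3/2},\qquad\sigma k_w(\sqrt\sigma s)\le\sigma^{1/4}k_w(s)\ \text{ for }0<\sigma\le1.\tag{9}$$

From now on $w$ is so small that $w\le\sqrt{m(w)}\le T/2$. Fix a smooth $\chi_w:[0,T]\to[0,1]$ with $\chi_w=1$ on $[0,T-\sqrt{m(w)}]$, $\chi_w(T)=0$ and $|\chi_w'|\le2/\sqrt{m(w)}$. For a smooth path $\gamma\in\Omega$, define

$$\Gamma_w(\omega)=\int_0^T\chi_w(t)k_w(\omega_t)\,dt,\qquad\Gamma_w^\gamma(\omega)=\Gamma_w(\omega-\gamma).$$

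**Lemma 3.1.** *The following hold for all small $w$, with constants independent of $w$, $r$ and $r'$.*

1. *$E[\Gamma_w]\le C_0$, and $Q(\Gamma_w>r+r')\le\frac{C_0}{r'}Q(\Gamma_w>r)$ for $r\ge0$, $r'>0$.*
2. *If $O$ is an open neighborhood of $\gamma$, then for all $r\in\mathbb R$*
$$C^{-1}Q(\Gamma_w>r)\le Q(O\cap\{\Gamma^\gamma_w>r\})\le Q(\Gamma_w^\gamma>r)\le C\,Q(\Gamma_w>r).$$
3. *If $B$ is a closed ball and $\gamma\notin B$, there is $q\in(0,1)$ such that for all $r\in\mathbb R$*
$$Q(B\cap\{\Gamma_w^\gamma>r\})\le C\,Q(q\Gamma_w+C>r).$$

*Proof.* Write $J[t,t']=\int_t^{t'}k_w(S_{t''})\,dt''$.

1. For a Brownian motion started anywhere, the mean of $J[0,T]$ is at most $C_0=\int\kappa\cdot\int_0^T(2\pi t)^{-1/2}dt$. For the second claim, use the strong Markov property at the first time the integral defining $\Gamma_w$ exceeds $r$, and then Markov's inequality.

2. By the Cameron–Martin formula, the law of $S-\gamma$ has a density $\Delta$ with respect to $Q$. Integration by parts gives $|\log\Delta|\le C(1+\|S\|_\infty)$.

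A random vector is called *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. This holds when its density satisfies $f(s\vee s')f(s\wedge s')\ge f(s)f(s')$ [KR80], and it is preserved by convergence in law [EPW67].

For $0<t_1<\dots<t_n$, the density of $(|S_{t_1}|,\dots,|S_{t_n}|)$ is a product of functions of one variable and of the factors $\cosh(s_{i-1}s_i/(t_i-t_{i-1}))$. The logarithms of these factors have nonnegative mixed derivatives, so the vector is associated. The Riemann sums of $\Gamma_w$ and the variable $-\max_i|S_{t_i}|$ are nonincreasing functions of it. In the limit, $(\Gamma_w,-\|S\|_\infty)$ is associated. Therefore

$$\begin{aligned}Q(\Gamma_w>r,\ \|S\|_\infty<\epsilon)&\ge Q(\Gamma_w>r)\,Q(\|S\|_\infty<\epsilon),\\ E\big[e^{C\|S\|_\infty}1_{\{\Gamma_w>r\}}\big]&\le Q(\Gamma_w>r)\,E\big[e^{C\|S\|_\infty}\big].\end{aligned}\tag{10}$$

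Together with the bound on $\Delta$, this proves item 2.

3. As $\gamma\notin B$, there are $0<t_1<t_2<T$ and $\epsilon,R>0$ such that every $\omega\in B-\gamma$ satisfies $\|\omega\|_\infty\le R$ and $|\omega|\ge\epsilon$ on $[t_1,t_2]$. On $B-\gamma$ the density $\Delta$ is bounded, and $J[t_1,t_2]\le T\epsilon^{-3/2}$ by (9). With $\bar r=r-T\epsilon^{-3/2}$,

$$Q(B\cap\{\Gamma_w^\gamma>r\})\le C\,Q\big(|S_{t_1}|\le R,\ J[0,t_1]+J[t_2,T]>\bar r\big).$$

A reflected Brownian motion started anywhere can be coupled to stay above one started at $0$. Let $\Pi(r)=Q(J[0,T-t_2]>r)$. By the Markov property at $t_2$, the last probability is at most

$$e:=E\big[1_{\{|S_{t_1}|\le R\}}\,\Pi(\bar r-J[0,t_1])\big].$$

We now collect the same occupation in a shorter time. Let $h=(t_2-t_1)/2$, and let $\tau$ be the first zero of $S$ after $t_1$. On $\{|S_{t_1}|\le R\}$, the conditional probability of $\{\tau\le t_1+h\}$ given the past at $t_1$ is at least some $p>0$, independent of $w$. If $\tau\le t_1+h$, then

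$$J[0,T-h]\ge J[0,t_1]+J[\tau,\tau+T-t_2].$$

The strong Markov property at $\tau$ gives $Q(J[0,T-h]>\bar r)\ge pe$.

Finally, let $\sigma=(T-h)/(T-h/2)$. By Brownian scaling and (9), $J[0,T-h]$ is stochastically dominated by $\sigma^{1/4}J[0,T-h/2]$. This is at most $\sigma^{1/4}\Gamma_w$ once $\sqrt{m(w)}\le h/2$. Take $q=\sigma^{1/4}$. □

### 3.2 Step 2: a ridge along one path

Let $\mathcal P$ be the set of smooth, compactly supported functions on $[0,T]\times\mathbb R$. For $F\in\mathcal P$ and $b=\partial_sF$, write $N_F$ for $N_b$. By Itô's formula, $\log Z$ equals the bounded continuous functional

$$\xi_F(\omega)=F(T,\omega_T)-F(0,0)+\int_0^T\mathcal LF(t,\omega_t)\,dt,\qquad\mathcal LF=-\partial_tF-\tfrac12\partial_{ss}F-\tfrac12(\partial_sF)^2.\tag{11}$$

In particular, $N_F$ is always finite.

Let $p_w$ solve $p_w''=2k_w$ with $p_w(0)=p_w'(0)=0$, so that $p_w\ge0$ and $|p_w'|\le\int\kappa$. Fix a smooth $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $f_w=-\zeta p_w$. Since $k_w\le1$ outside $[-1,1]$,

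$$f_w\le0=f_w(0),\qquad|f_w|+|f_w'|+|\tfrac12f_w''+k_w|\le C,\qquad|f_w''|\le C/w,\tag{12}$$

with an absolute constant $C$.

The *ridge* along $\gamma$ with amplitude $\theta\ge0$ and width $w$ is the function

$$G(t,s)=\theta\,\chi_w(t)\,f_w(s-\gamma_t).$$

It belongs to $\mathcal P$. A sequence $(G_i)$ of ridges along a fixed $\gamma$ is *admissible* if $w_i\to0$ and $\theta_i\le A\,m(w_i)$. For such a sequence and any $F\in\mathcal P$, (11), (12) and the bound on $\chi_w'$ give

$$\|G_i\|_{C^1}\to0,\qquad\sup_\Omega\big|\xi_{F+G_i}-\xi_F-\theta_i\Gamma_{w_i}^\gamma\big|\to0.\tag{13}$$

Also, $\xi_{F+G_i}\to\xi_F$ in $L^2(Q)$ by (4), because $\partial_sG_i\to0$ uniformly.

A first, very low ridge makes $\gamma$ an approximate maximizer of the density.

**Lemma 3.2.** *Let $\delta>0$, and let $F\in\mathcal P$ be such that $F(T,\cdot)$ attains its maximum at $\gamma_T$. There is an admissible sequence $(G_i)$ along $\gamma$ such that*

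1. *$\sup\xi_{F+G_i}\le\xi_{F+G_i}(\gamma)+\delta$ for large $i$;*
2. *$N_{F+G_i}(B,y)\to N_F(B,y)$ for all $B$ and $y$.*

*Proof.* Let $R=4\|\mathcal LF\|_\infty$, and take $\theta=Rw$ with $w\to0$. This is admissible because $m(w)/w\to+\infty$. As $\theta\Gamma_w^\gamma\le RT$, item 2 follows from (13) and bounded convergence.

By (13) and the hypothesis on $F(T,\cdot)$, uniformly in $\omega$,

$$\xi_{F+G}(\omega)-\xi_{F+G}(\gamma)\le\int_0^T\Big[\mathcal LF(t,\omega_t)-\mathcal LF(t,\gamma_t)-R\chi_w(t)\Big(1-\kappa\Big(\frac{\omega_t-\gamma_t}w\Big)\Big)\Big]dt+o(1).$$

Let $t\le T-\sqrt{m(w)}$. If $|\omega_t-\gamma_t|\ge2w$, the bracket is nonpositive, since $\kappa(2)<1/2$. Otherwise it is at most $2w\|\partial_s\mathcal LF\|_\infty$. The remaining times contribute at most $R\sqrt{m(w)}$. Item 1 follows. □

A second ridge makes $N$ large. This is where the full strength of $(R_m)$ is used.

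**Lemma 3.3.** *Let $0<z<z'$ and $6\delta=\log(z'/z)$. Let $F\in\mathcal P$ satisfy $\sup\xi_F\le\xi_F(\gamma)+\delta$. There is an admissible sequence $(G_i)$ along $\gamma$ such that*

1. *$N_{F+G_i}(O,z)\to+\infty$ for every open neighborhood $O$ of $\gamma$;*
2. *$N_{F+G_i}(B,y)\to N_F(B,y)$ if $y\ge z'$ and $B$ is any Borel set, and also if $y>0$ is arbitrary and $B$ is a closed ball with $\gamma\notin B$.*

*Proof.* Set $r_*=\xi_F(\gamma)-\log z-3\delta$ and

$$w_i=\frac\lambda{\sqrt{\log x_i}},\qquad\bar\theta_i=\frac{8w_i\ell(x_i)}T\le\frac{8\lambda}T\,\frac{\ell(x_i)}{\rho_m(x_i)}\,m(w_i)\le A\,m(w_i).$$

**Choice of the amplitude.** Stop the martingale $e^{\pi^2t/(8w^2)}\cos(\pi S_t/(2w))$ when $|S|$ reaches $w$. This gives $Q(\|S\|_\infty<w)\ge e^{-\pi^2T/(8w^2)}$, which is at least $x_i^{-1/2}$ for $w=w_i$. On this event $\Gamma_{w_i}\ge T/(4w_i)$ by (9), so $\bar\theta_i\Gamma_{w_i}\ge2\ell(x_i)$. Hence, for large $i$,

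$$E[H(r_*+\bar\theta_i\Gamma_{w_i})]\ge x_i^{-1/2}H(\ell(x_i))\ge x_i^{1/2}>H(r_*)+1.$$

Since $\Gamma_{w_i}$ is bounded, the expectation is continuous in the amplitude. So there is $\theta_i\in(0,\bar\theta_i)$ such that $\eta_i:=\theta_i\Gamma_{w_i}$ satisfies

$$E[H(r_*+\eta_i)]=H(r_*)+1.\tag{14}$$

Let $G_i$ be the ridge with amplitude $\theta_i$ and width $w_i$, and put $\eta_i^\gamma=\theta_i\Gamma^\gamma_{w_i}$.

**Shifting the level by $\delta$.** By Lemma 3.1, item 1, $E[\eta_i]\to0$ and

$$Q(\eta_i>r+\delta)\le\epsilon_i\,Q(\eta_i>r)\quad\text{for }r\ge0,\qquad\text{where }\epsilon_i=C_0\theta_i/\delta\to0.$$

Define

$$D_i(\alpha)=E[H(\alpha+\eta_i)]-H(\alpha)=\int_\alpha^{+\infty}Q(\eta_i>r-\alpha)\,dH(r).$$

For fixed $\alpha$, the integral over $[\alpha,\alpha+\delta]$ tends to $0$ by dominated convergence. Thus $D_i(\alpha)\le o(1)+\epsilon_iD_i(\alpha+\delta)$. Take $\alpha=r_*-\delta$ and then $\alpha=r_*$. Since $D_i(r_*)=1$ by (14), we obtain

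$$H(r_*-\delta+\eta_i)\to H(r_*-\delta)\ \text{ in }L^1(Q),\qquad E[H(r_*+\delta+\eta_i)]\to+\infty.\tag{15}$$

**Item 1.** Shrink $O$ so that $\xi_F\ge\xi_F(\gamma)-\delta$ on it. By (13), for large $i$ we have $\xi_{F+G_i}-\log z\ge r_*+\delta+\eta_i^\gamma$ on $O$. Lemma 3.1, item 2, and (15) give

$$N_{F+G_i}(O,z)\ge C^{-1}E[H(r_*+\delta+\eta_i)]\to+\infty.$$

**Item 2.** We claim that there are $C$ and $r_1$ such that, for all large $i$ and all $r\ge r_1$,

$$Q\big(B\cap\{\xi_{F+G_i}-\log y>r\}\big)\le C\,Q(r_*-\delta+\eta_i>r).\tag{16}$$

Suppose first that $y\ge z'$. The hypothesis on $\xi_F$ and (13) give $\xi_{F+G_i}-\log y\le r_*-\delta+\eta_i^\gamma$ on $\Omega$ for large $i$. Then (16) follows from Lemma 3.1, item 2.

Suppose next that $B$ is a closed ball with $\gamma\notin B$. We have $\xi_{F+G_i}-\log y\le C+\eta_i^\gamma$. By Lemma 3.1, item 3, the left side of (16) is at most $C\,Q(C'+q\eta_i>r)$, with $C'$ independent of $i$. Since $q<1$, we have $(r-C')/q\ge r-r_*+\delta$ for large $r$. So (16) holds again.

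By (15) and (16), the variables $H(\xi_{F+G_i}-\log y)1_B$ are uniformly integrable. They converge in probability to $H(\xi_F-\log y)1_B$, and item 2 follows. □

### 3.3 Step 3: the limit market

**Proposition 3.4.** *Let $\psi:\Omega\to[0,+\infty)$ be bounded, u.s.c. and not identically zero. There is a bounded continuous $b$, satisfying (5) and (T2) with a single constant on $[0,T]\times\mathbb R$, such that Assumption 0 holds and*

$$\varphi=\psi,\qquad L=\sup\psi,\qquad x_M<+\infty.$$

*If the lower limit in $(R_m)$ is zero, $b$ can be chosen to satisfy (T1) as well. If $\psi$ is the indicator of the zero path, $b$ can be chosen independent of time.*

*Proof.* Call a ball *basic* if it has a positive rational radius and its center lies in a fixed countable dense subset of $\Omega$. We make two lists.

- Let $(B_0,y_0)=(\Omega,\sup\psi)$. Let $(B_j,y_j)_{j\ge1}$ list the pairs formed by a closed basic ball $B$ and a rational $y>\sup_B\psi$.
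- Let $(O_n,z_n)_{n\ge1}$ list, each infinitely often, the pairs formed by an open basic ball $O$ and a rational $z$ with $0<z<\sup_O\psi$.

We will make $N_b$ finite on the first list and infinite on the second.

**The induction.** Start from $F_0=0$, and suppose that $F_{n-1}\in\mathcal P$ is a finite sum of ridges. Then $F_{n-1}(T,\cdot)\equiv0$. Pick $\omega\in O_n$ with $z':=\psi(\omega)>z_n$. If $B_j$ contains $\omega$, then $y_j\ge z'$. Choose a smooth $\gamma\in O_n$ so close to $\omega$ that it lies outside each $B_j$, $j\le n$, which does not contain $\omega$.

Apply Lemma 3.2 and then Lemma 3.3, with $6\delta=\log(z'/z_n)$. We get two ridges $G^{2n-1}$ and $G^{2n}$ along $\gamma$ such that $F_n=F_{n-1}+G^{2n-1}+G^{2n}$ satisfies

$$N_{F_n}(O_n,z_n)>n,\qquad N_{F_n}(B_j,y_j)\le N_{F_{n-1}}(B_j,y_j)+2^{-n}\quad\text{for }0\le j\le n.\tag{17}$$

Uniform convergence of drifts implies convergence of $\log Z$ in $L^2(Q)$. By Fatou's Lemma, $b\mapsto N_b(B,y)$ is therefore lower semicontinuous for the uniform norm. So there is $\epsilon_n\in(0,1)$ such that $N_b(O_n,z_n)>n$ whenever $\|b-\partial_sF_n\|_\infty\le\epsilon_n$. Set $\epsilon_0=1$.

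Each ridge $G^k$ may be taken arbitrarily far along its admissible sequence. Denoting its width by $w_k$, we can thus also require

$$\|G^k\|_{C^1}\le2^{-k}\min_{2n<k}\epsilon_n,\qquad m(w_k)\le\frac{m(w_{k-1})}2,\qquad\frac{m(w_k)}{w_k}\ge2\,\frac{m(w_{k-1})}{w_{k-1}},\tag{18}$$

the last two conditions being imposed for $k\ge2$.

**Regularity.** By (18), $F=\sum_kG^k$ is $C^1$ with bounded derivatives. Let $b=\partial_sF$. Then $F_b(t,s)=F(t,s)-F(t,0)$, so (T2) holds. For $|s-s'|=h$, (12) gives

$$|b(t,s)-b(t,s')|\le C\sum_{w_k\le h}m(w_k)+Ch\sum_{w_k>h}\frac{m(w_k)}{w_k}\le4C\,m(h).\tag{19}$$

Indeed, by (18) each sum is at most twice its largest term, and $m(w)/w$ is nonincreasing. This is (5).

**The singular utility.** By (17) and lower semicontinuity, $N_b(B_j,y_j)\le N_{F_j}(B_j,y_j)+1<+\infty$ for all $j$. By (18), $N_b(O_n,z_n)>n$ for all $n$. Each pair recurs infinitely often, so $N_b$ is infinite on the second list.

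The case $j=0$ gives Assumption 0, together with $L\le\sup\psi$ and $c(\Omega,\sup\psi)<+\infty$. Now use Lemma 2.1, item 3.

If $y>\psi(\omega)$ is rational, upper semicontinuity provides a closed basic ball $B$, with $\omega$ in its interior, such that $\sup_B\psi<y$. So $\varphi(\omega)\le y$. If $0<z<\psi(\omega)$ is rational, every neighborhood of $\omega$ contains an open basic ball $O\ni\omega$, and $N_b(O,z)=+\infty$. So $\varphi(\omega)\ge z$.

Hence $\varphi=\psi$. Since $\varphi\le L$, we conclude that $L=\sup\psi$ and $x_M=c(\Omega,L)<+\infty$.

**The last two claims.** If the lower limit in $(R_m)$ is zero, choose $x_i$ with $\ell(x_i)/\rho_m(x_i)\to0$. Then $\theta_i=o(m(w_i))$ in both Lemma 3.2 and Lemma 3.3. We may therefore require $\theta(1+\|\dot\gamma\|_\infty)\le m(w)$ for every ridge. This gives $|\partial_t\partial_sG^k|\le C\,m(w_k)/w_k$ with an absolute constant, and the estimate (19) applies to time increments too.

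If $\psi$ is the indicator of the zero path, take $\gamma=0$ at every stage and replace $\chi_w$ by $1$. The property $\chi_w(T)=0$ served only to ensure that $F_{n-1}(T,\cdot)$ is maximal at $\gamma_T$. This now follows from $f_w\le f_w(0)$. All the ridges are then independent of time. □

## 4 Utility maximization

It remains to pass from $\varphi$ to the solutions. The next Proposition is a variant of [BG08, Theorem 3.8] which uses neither Assumption A nor Assumption B. It holds on any Polish sample space.

**Proposition 4.1.** *Suppose that Assumption 0 holds.*

1. *If $\varphi\equiv0$, the relaxed solutions are exactly the measures $X\,dQ$, where $X$ solves (1).*
2. *If $x_M<x<+\infty$, problem (1) has no solution. The relaxed solutions are exactly the measures*
$$I(L/Z)\,dQ+\nu,\qquad\text{where }\nu\ge0,\quad\nu(\Omega)=x-x_M,\quad\nu(\varphi<L)=0.$$
*In particular, a relaxed solution exists if and only if $\varphi$ takes the value $L$.*

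*Proof.* 1. By (3), $\overline{I_U}(\mu)=E_P[U(d\mu_a/dQ)]$. So a measure of mass at most $x$ is a relaxed solution if and only if $d\mu_a/dQ$ solves (1). As $U$ is strictly increasing, a solution of (1) exhausts the budget, and then $\mu_s=0$.

2. Here $L>0$, and $v(L)<+\infty$ by Lemma 2.1. By (6), $v(y)\ge v(L)-x_M(y-L)$ for $y\ge L$. The duality $u(x)=\inf_{y>0}\{v(y)+xy\}$ of [KS99, Theorem 2.0] then gives $u(x)=v(L)+Lx$.

Let $X^*=I(L/Z)$. By Fenchel's inequality, a solution $X$ of (1) would satisfy both $X=X^*$ and $E_Q[X]=x$, which is impossible.

For $0\le z\le x'$, Fenchel's inequality and $\varphi\le L$ give

$$U(z)+(x'-z)\varphi/Z\le V(L/Z)+Lx'/Z.$$

Equality holds if and only if $z=X^*$ and $(x'-z)(L-\varphi)=0$. Moreover, the supremum defining $W$ is attained. Thus, if $\mu(\Omega)\le x$, (3) yields

$$\overline{I_U}(\mu)\le v(L)+L\mu(\Omega)\le u(x).$$

Equality holds throughout if and only if $\mu(\Omega)=x$ and $\mu-X^*dQ$ is a nonnegative measure carried by $\{\varphi=L\}$. Since $\overline{I_U}(X\,dQ)\ge E_P[U(X)]$, the supremum of $\overline{I_U}$ over these measures is $u(x)$. The claim follows. □

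We can now state the main result.

**Theorem 4.2.** *Let $U$ be a utility function, $m$ a modulus and $T>0$.*

a- *Suppose that $(R_m)$ fails. In every $m$-regular diffusion market satisfying Assumption 0, in any dimension, $\varphi\equiv0$. The relaxed solutions coincide with the solutions of (1), and there are none for $x>x_M$. If $b$ is locally Lipschitz, these conclusions hold for every $U$ for which Assumption 0 is satisfied.*

b- *Suppose that $(R_m)$ holds. Let $\psi\ge0$ be any bounded u.s.c. function on one-dimensional Wiener space, not identically zero. There is an $m$-regular market with $d=1$, $a\equiv1$ and $b$ bounded, satisfying Assumption 0, in which $\varphi=\psi$, $L=\sup\psi$ and $x_M<+\infty$. For $x>x_M$, problem (1) has no solution, and the relaxed solutions are exactly the measures $I(L/Z)\,dQ+\nu$, where $\nu\ge0$ has mass $x-x_M$ and is carried by $\{\psi=\sup\psi\}$.*

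c- *The following are equivalent:*

1. *$(R_m)$ holds;*
2. *in some $m$-regular market satisfying Assumption 0, some relaxed solution has a nonzero singular part;*
3. *there is such a market with $d=1$, $a\equiv1$, $x_M<+\infty$ and $b$ bounded and independent of time, in which for every $x>x_M$ the unique relaxed solution is $I(1/Z)\,dQ+(x-x_M)\delta_0$. Here $\delta_0$ is the Dirac mass at the constant path.*

*Proof.* Item a follows from Propositions 2.5 and 4.1. For its last sentence take $m(w)=w$, so that $\ell/\rho_m=\ell\to+\infty$. Item b follows from Propositions 3.4 and 4.1.

In item c, 1 implies 3 by the same two Propositions, with $\psi$ the indicator of the zero path. Clearly 3 implies 2, and 2 implies 1 by item a. □

*Remark 4.3.* Under $(R_m)$, take for $\psi$ the indicator of any nonempty closed set of paths. The surplus $x-x_M$ may then be placed anywhere on that set, and nowhere else. For $\psi\equiv1$, Assumption A fails at every path. In that market even $X^*+(x-x_M)$, which keeps the surplus in cash, is a relaxed solution, although it does not solve (1).

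## 5 Examples

**Example 5.1.** If $U$ is $C^2$, then $x\ell'(x)=-xU''(x)/U'(x)$ is the relative risk aversion. Suppose that it is asymptotic to a positive multiple of $(\log x)^{-\beta}$, with $0<\beta<1$. Then $\ell(x)$ has order $(\log x)^{1-\beta}$.

For the Hölder modulus $m(w)=w^\alpha$, $0<\alpha\le1$, we have $\rho_m(x)=(\log x)^{(1-\alpha)/2}$. So a singular optimum occurs in some $m$-regular market if and only if

$$\alpha\le2\beta-1.$$

If $\beta\le1/2$, then $(R_m)$ fails for every modulus, because $\rho_m(x)=o(\sqrt{\log x})$.

The examples of [BG08] use $V(y)=e^{1/y}$. Then $U'(x)\sim1/\log x$ and $\ell(x)\sim\log\log x$. Condition $(R_m)$ becomes

$$\limsup_{w\downarrow0}\frac{m(w)}{w\log(1/w)}>0.$$

For this investor the critical regularity is exactly log-Lipschitz.

**Example 5.2.** For every $U$ with $AE(U)=1$, we construct a market with smooth coefficients and finite value which has no relaxed solution for large $x$.

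First, $\limsup_{r\to+\infty}H(r+\delta)/H(r)=+\infty$ for every $\delta>0$. To see this, let $\widetilde H(r)=e^r(V(e^{-r})-V(1))$. For $r\ge0$, convexity of $V$ gives $I(e^{-r})\le\widetilde H(r+1)$, so

$$\widetilde H(r)\le H(r)\le2\widetilde H(r+1).$$

Here $V(0+)=U(+\infty)=+\infty$. A finite upper limit would therefore imply $V(y/e)\le CV(y)$ for small $y$. By [KS99, Corollary 6.1], this forces $AE(U)<1$.

Let $S$ be the reciprocal of the norm of a three-dimensional Brownian motion started on the unit sphere. Then $D=(0,+\infty)$ and $a(t,s)=s^4$. For $n\ge1$ choose $r_n\ge1$ such that

$$H(r_n+1/n)\ge2^nH(r_n),\qquad q_n:=\frac{2^{-n}}{H(r_n)}<\frac12\,Q(n<S_T<n+1).$$

Take compact intervals $K_n\subset(n,n+1)$ with $Q(S_T\in K_n)=2q_n$. Let $f\ge1$ be smooth and equal to $1$ outside $\bigcup_nK_n$. On $K_n$ let $f\le e^{r_n}$, with equality on a subinterval of probability $q_n$. Then

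$$E_Q[H(\log f(S_T))]<+\infty,\qquad E_Q[H(\log f(S_T)+\delta)]=+\infty\quad\text{for all }\delta>0.\tag{20}$$

As $e^{-r}H(r)$ is bounded away from zero for $r\ge1$, $f(S_T)$ is integrable. So the function $z\mapsto f(1/|z|)-1$ on $\mathbb R^3$ is integrable, compactly supported and smooth away from the origin. Convolving it with the heat kernel, we see that $\Phi(t,s)=E_Q[f(S_T)\mid S_t=s]$ is smooth on $[0,T]\times D$.

The choice $b=\partial_s\log\Phi$ gives $Z=f(S_T)/E_Q[f(S_T)]$. By (20) and Lemma 2.1, Assumption 0 holds, $L=1/E_Q[f(S_T)]$ and $x_M<+\infty$. By Theorem 4.2, item a, there is no relaxed solution for $x>x_M$.

Together with [KS99], this shows that *relaxed solutions exist for all endowments in all smooth diffusion markets with finite value if and only if $AE(U)<1$.*

**Example 5.3.** Existence of a relaxed solution is not determined by the law of $Z$. Let $Q$ be Wiener measure, and compare $b\equiv1$ with $b(s)=-\operatorname{sign}s$. The second drift is discontinuous, but Lemma 2.1 and Proposition 4.1 still apply. In both markets $\log Z$ is normal under $Q$, with mean $-T/2$ and variance $T$.

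Choose $U$ so that

$$I(e^{-r})=r^{-2}\exp\Big(\frac{(r+T/2)^2}{2T}\Big)\quad\text{for large }r.$$

Then $H(r)\le C\,I(e^{-r})$ for large $r$, and $N(\Omega,y)$ is finite exactly for $y\ge1$. So the two markets have the same value function, with $L=1$ and $x_M<+\infty$. For $b\equiv1$, Theorem 4.2 shows that there is no relaxed solution beyond $x_M$.

For $b(s)=-\operatorname{sign}s$, Tanaka's formula gives $\log Z=\Lambda_T-|S_T|-T/2$, where $\Lambda$ is the local time at $0$. This is a limit in probability of nonincreasing functions of finitely many values of $|S|$. As in (10),

$$Q(Z>r,\ \|S\|_\infty<\epsilon)\ge Q(Z>r)\,Q(\|S\|_\infty<\epsilon).$$

Hence $N(B,y)=+\infty$ for every $y<1$ and every ball $B$ around the zero path, so $\varphi(0)=1$. By Proposition 4.1, $I(1/Z)\,dQ+(x-x_M)\delta_0$ is a relaxed solution for every $x>x_M$. The investor stakes the whole surplus on the price never moving.
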